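# Optimal Strategies that Are Robust to Errors in Discounting

Claude

*Autonomous unpublished manuscript*

**Abstract**

An optimal strategy in a Markov decision problem is *robust to errors in discounting* if it remains optimal when the discount factors, and nothing else, are slightly changed in a history-dependent way. We prove that in a finite stationary problem this holds if and only if tied optimal actions have equal stage payoffs and are followed by a martingale of payoffs. We then determine how long a period an error may need in order to destroy optimality in a problem with $n$ states. The answer is $2$ for errors that depend on the stage and the state, and asymptotically $\pi\sqrt{n/6}$ for errors that depend only on the stage. For errors that depend on the stage and on partial information about the state, it is of the order of the inverse discount rate, for every fixed $n\ge 20$.

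Keywords: Markov decision problems, optimal strategy, robustness, discounting, periodic perturbations.

## 1 Introduction

The data of a sequential decision problem are rarely known equally well. A firm may know its technology and sell at contracted prices, and still be unable to forecast the interest rate. Oren and Solan [9] call an optimal strategy *robust* if it stays optimal under all small, possibly history-dependent, changes in the payoffs, the transitions, and the discounting. They prove that in a finite stationary problem robustness is equivalent to uniqueness. To show that a tie between two actions destroys robustness, they raise a payoff. We ask what replaces their theorem when only the discounting is uncertain.

Uniqueness is then no longer necessary. For example, a decision maker whose stage payoff is her wealth is indifferent to a fair bet, however she discounts the future. Our first result says that, in a precise sense, such ties are the only ones that survive.

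A second question now arises. When payoffs may change, every tie can be broken by a stationary change, so that nonstationarity plays no role in the criterion of [9]. This is not so for discounting: a strategy may withstand every small constant error in the interest rate and be upset by a seasonal one. Suppose that the error depends on the stage and on some feature of the current state, which we call its *regime*, and that arbitrarily small errors of this kind can destroy optimality. How long a cycle does a periodic error need to do the same? In this note we prove that in a problem with $n$ states and smallest discount rate $\lambda_*$, the worst-case answer is as follows.

| The error depends on the stage and on | Period needed |
|---|---|
| the whole state | $2$ |
| nothing else | $(1+o(1))\,\pi\sqrt{n/6}$ |
| an arbitrary regime | $\Theta(1/\lambda_*)$, for every fixed $n\ge 20$ |

The dependence of optimal strategies on a single constant discount factor goes back to Smallwood [11]. Feinberg and He [4, 5] study the discount factors at which the set of optimal strategies changes, including those at which a strategy merely touches optimality. Dynamic programming with state-dependent discounting is developed in [12], and a game among successive selves with different discount factors is studied in [6]. For repeated games, [3] shows that indifference over an interval of discount factors forces myopic indifference; Theorem 2 below is in the same spirit. We are not aware of earlier criteria for exact optimality under state-dependent or periodic errors in discounting, or of bounds on the period.

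## 2 The Model and the Main Results

We use the model of [9], with stages numbered from $0$.

**Definition 1** *A* stationary decision problem *$\mathcal P=(q,r,\lambda)$ consists of a set $S$ of $n$ states, finite sets of actions $(A_s)_{s\in S}$, transitions $q(s,a)\in\Delta(S)$, payoffs $r(s,a)\in\mathbb R$, and discount rates $\lambda(s)\in(0,1)$.*

Write $b(s):=1-\lambda(s)$ for the discount factor, and set $\lambda_*:=\min_s\lambda(s)$ and $\beta:=1-\lambda_*$. A *history* is a sequence $h_t=(s_0,a_0,\dots,s_t)$, and a *strategy* assigns an available action to every history. Unless stated otherwise, $\|\cdot\|$ is the supremum norm.

An *error* is a real function $\varepsilon$ on histories with $\|\varepsilon\|<\lambda_*$. It defines a decision problem $\mathcal P^\varepsilon$ with the same payoffs and transitions as $\mathcal P$ and with discount factor
$$b^\varepsilon(h_t):=(1+\varepsilon(h_t))\,b(s_t).$$
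The payoff of a strategy $\tau$ at the history $h_t$ is
$$\gamma^\varepsilon(h_t,\tau):=\mathbf E_{h_t,\tau}\Big[\sum_{m\ge t}(1-b^\varepsilon(h_m))\,r(s_m,a_m)\prod_{t\le l<m}b^\varepsilon(h_l)\Big].$$
A strategy is *optimal* in $\mathcal P^\varepsilon$ if it maximizes this payoff at every history. The problems $\mathcal P^\varepsilon$ with small $\|\varepsilon\|$ are exactly those that are close to $\mathcal P$ in the distance of [9] and differ from it only in the discounting.

The discount factors of $\mathcal P^\varepsilon$ are at most $1-\lambda_*^2$, so its Bellman operator is a contraction. A strategy is optimal exactly when its payoff is the fixed point of this operator, which gives the following standard result (see [1]).

**Theorem 1** *A strategy $\tau$ is optimal in $\mathcal P^\varepsilon$ if and only if there is no history at which the decision maker gains by playing another action once and following $\tau$ afterwards.*

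**Definition 2** *An optimal strategy of $\mathcal P$ is* robust to *a set of errors $\mathcal E$ if there is $\delta>0$ such that it is optimal in $\mathcal P^\varepsilon$ for every $\varepsilon\in\mathcal E$ with $\|\varepsilon\|<\delta$.*

**Definition 3** *Let $\kappa:S\to K$ assign a* regime *to each state. An optimal strategy is $(\kappa,\infty)$*-robust *if it is robust to the errors of the form $\varepsilon(h_t)=\varepsilon_t(\kappa(s_t))$. For $p\in\mathbb N$, it is $(\kappa,p)$*-robust *if it is robust to those errors of this form that satisfy $\varepsilon_{t+p}=\varepsilon_t$ for all $t$.*

As the next example shows, the period matters even when $\kappa$ is the identity map, which we denote by $\mathrm{id}$.

**Example 1** *All discount factors equal $\frac12$. There are a state $s$ and two absorbing states, with payoffs $0$ and $-2$. At $s$, the first action pays $8$ and leads to the absorbing payoff $0$. The second pays $7$ and leads, with equal probabilities, to $s$ or to the absorbing payoff $-2$.*

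Let $b_0$ and $b_1$ be the perturbed discount factors at $s$ in two consecutive stages. Playing the second action once, instead of always playing the first, gains
$$7(1-b_0)+b_0\big(4(1-b_1)-1\big)-8(1-b_0)=4b_0(1-b_1)-1 .$$
When $b_0=b_1$ this equals $-(2b_0-1)^2$, while for $b_0>b_1=\frac12$ it is positive. Thus both actions are optimal in $\mathcal P$, and always playing the first is $(\mathrm{id},1)$-robust but not $(\mathrm{id},2)$-robust.

From now on $\sigma$ is a stationary optimal strategy of $\mathcal P$, and $v\in\mathbb R^S$ is the value. For states $i,j$ set
$$P(i,j):=q(i,\sigma(i))[j],\qquad M(i,j):=b(i)P(i,j),\qquad r(i):=r(i,\sigma(i)),\qquad x:=v-r.$$
The state $j$ is *reachable* from $i$ if $P^t(i,j)>0$ for some $t\ge0$.

**Definition 4** *A state $i$ is* fair *if $x(j)=0$ for every $j$ that is reachable from $i$.*

Since $((I-M)x)(j)=b(j)(Pr-r)(j)$, the state $i$ is fair if and only if $Pr=r$ on the states reachable from $i$. That is, the stage payoffs that $\sigma$ generates from $i$ form a martingale.

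**Definition 5** *A* tie *is a pair $(s,a)$ with $a\ne\sigma(s)$ and $\lambda(s)r(s,a)+b(s)\sum_jq(s,a)[j]\,v(j)=v(s)$. With a tie we associate the number $\rho$ and the row vectors $\mu$ and $g$ given by*
$$\rho:=r(s,a)-r(s),\qquad \mu:=q(s,a)-q(s,\sigma(s)),\qquad g:=b(s)\,\mu\,(I-M)^{-1}.$$

The quantity $g(i)$ is the change in the discounted number of future visits to $i$ that is caused by playing $a$ once. If there are no ties, then $\sigma$ is robust to all errors by [9]. Our main results are the following.

**Theorem 2** *The strategy $\sigma$ is robust to all errors if and only if at every tie $(s,a)$ we have $\rho=0$ and all states in the supports of $q(s,a)$ and $q(s,\sigma(s))$ are fair. In this case every optimal strategy, stationary or not, is robust to all errors. Otherwise none is.*

**Theorem 3** *(a) The strategy $\sigma$ is $(\mathrm{id},1)$-robust if and only if at every tie $(s,a)$:*

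- *$g(s)x(s)=\rho\le0$; and*
- *$g(i)x(j)=0$ whenever $j$ is reachable from $i$ and $(i,j)\ne(s,s)$.*

*(b) For every $p\in\{2,3,\dots,\infty\}$, the strategy $\sigma$ is $(\mathrm{id},p)$-robust if and only if at every tie $\rho=0$ and every state $i$ with $\mu(i)\neq0$ is fair. In particular, $(\mathrm{id},2)$-robustness implies $(\mathrm{id},\infty)$-robustness.*

In the next theorem $\varphi$ is Euler's totient function.

**Theorem 4** *Let $\kappa$ be constant, and suppose that $\sigma$ is not $(\kappa,\infty)$-robust. Then the set $D$ of those $p\in\mathbb N$ for which $\sigma$ is $(\kappa,p)$-robust is closed under taking divisors and satisfies*
$$2\sum_{p\in D}\varphi(p)\le n+1 .$$
*Conversely, every finite nonempty set $D$ that is closed under taking divisors arises in this way in a problem with $2+2\sum_{p\in D}\varphi(p)$ states and any prescribed constant discount rate. Consequently, the largest possible value of $\min(\mathbb N\setminus D)$ in a problem with $n$ states is $(1+o(1))\,\pi\sqrt{n/6}$.*

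For the finest and the coarsest regime maps, then, the period does not depend on the discount rates. Between these two extremes it does.

**Theorem 5** *(a) For every $\kappa$, if $\sigma$ is $(\kappa,p)$-robust for a single*
$$p\ \ge\ 3(n+1)^2\Big\lceil \frac{\ln(4n+4)}{\lambda_*}\Big\rceil,$$
*then it is $(\kappa,\infty)$-robust.*

*(b) There is $c>0$ with the following property. For every $\lambda\in(0,1)$ there is a problem with $20$ states, two regimes, and constant discount rate $\lambda$, in which a stationary optimal strategy is $(\kappa,p)$-robust for every $p\le c/\lambda$ but is not $(\kappa,\infty)$-robust.*

To prove these theorems we need formulas for the gain from a single deviation. For a history $h$ that ends at $s$, set $w(h):=\gamma^\varepsilon(h,\sigma)-v(s)$. We have
$$\gamma^\varepsilon(h,\sigma)-r(s)=b^\varepsilon(h)\Big(\sum_jP(s,j)\,\gamma^\varepsilon((h,\sigma(s),j),\sigma)-r(s)\Big).$$
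Since $x(s)=b(s)(Pv-r)(s)$, this gives
$$w(h)=\varepsilon(h)x(s)+(1+\varepsilon(h))\sum_jM(s,j)\,w(h,\sigma(s),j).\tag{1}$$
Hence $\|w\|\le\|\varepsilon\|\,\|x\|/\lambda_*^2$. Iterating (1) also shows that $w(h)=0$ whenever $h$ ends at a fair state.

Let $G$ be the gain in $\mathcal P^\varepsilon$ from playing $a\neq\sigma(s)$ at $h$ and following $\sigma$ afterwards. If $(s,a)$ is not a tie, the bound on $w$ shows that $G<0$ for all small errors, uniformly in $h$. If $(s,a)$ is a tie, the computation that gave (1) gives
$$G=-\varepsilon(h)\rho+b^\varepsilon(h)\sum_j\Big(q(s,a)[j]\,w(h,a,j)-P(s,j)\,w(h,\sigma(s),j)\Big).\tag{2}$$
By Theorem 1, $\sigma$ is robust to $\mathcal E$ if and only if the quantity in (2) is nonpositive at all ties and all histories, for all sufficiently small $\varepsilon\in\mathcal E$. The classes in Definition 3 are closed under time shifts, so for them it suffices to consider the history $h=(s)$ at stage $0$.

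Fix a tie, and add to $S$ an index $*$ that represents it. Extend $M$, $x$, and $\kappa$ to $S\cup\{*\}$ by
$$\bar M(*,j):=b(s)\mu(j)\quad(j\in S),\qquad \bar M(\cdot,*):=0,\qquad \bar x(*):=-\rho,\qquad \kappa(*):=\kappa(s).$$
The eigenvalues of $\bar M$ are those of $M$ together with $0$, so their moduli are at most $\beta$. Let $e$ be the unit row vector at $*$, and let $E_t$ be the diagonal matrix with entries $\varepsilon_t(\kappa(i))$.

**Lemma 1** *For an error of the form $\varepsilon_t(\kappa(s_t))$, the gain at stage $0$ is*
$$G=\sum_{t\ge0}e\,(I+E_0)\bar M\cdots(I+E_{t-1})\bar M\,E_t\,\bar x,\tag{3}$$
*or equivalently,*
$$G=\sum_{k\ge1}\ \sum_{0\le t_1<\dots<t_k}e\,\bar M^{t_1}E_{t_1}\bar M^{t_2-t_1}E_{t_2}\cdots\bar M^{t_k-t_{k-1}}E_{t_k}\bar x.\tag{4}$$
*Both series converge absolutely.*

**Proof.** For such an error, $w$ depends only on the stage and the current state. Let $w_t$ be the vector of its values at stage $t$, with the gain at stage $t$ in the coordinate $*$. Equations (1) and (2) say that $w_t=E_t\bar x+(I+E_t)\bar Mw_{t+1}$. Iteration gives (3), and expanding the products gives (4).

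The row vector $e\bar M$ is supported on $S$ and has $\ell_1$-norm at most $2\beta$. Each further factor $\bar M$ multiplies this norm by at most $\beta$. Thus a term of (4) is at most $2\|\bar x\|\beta^{t_k}\|\varepsilon\|^k$ in absolute value. These bounds are summable because $(1+\|\varepsilon\|)\beta<1$. ∎

**Proof of Theorem 2.** If the condition holds, every term in (2) vanishes, so $\sigma$ is robust.

Suppose now that $\sigma$ is robust to all errors. Fix a tie and let $h=(s)$. For an error that is supported on $h$ we have $G=-\varepsilon(h)\rho$. As $\varepsilon(h)$ may have either sign, $\rho=0$.

Let $j$ be reachable from a state in the support of $q(s,a)$. Choose a history $h'$ that ends at $j$ and has positive probability when $a$ is played at stage $0$ and $\sigma$ afterwards, with at least one transition. For an error that is supported on $h'$, Equations (1) and (2) show that $G$ is a positive multiple of $\varepsilon(h')x(j)$. Hence $x(j)=0$. The same argument, with a negative multiple, applies to the support of $q(s,\sigma(s))$.

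It remains to show that if one optimal strategy $\tau$ is robust to all errors, then so is any other optimal strategy $\tau'$. Fix a history $h$, and consider errors that vanish after stage $T$. The difference $\gamma^\varepsilon(h,\tau)-\gamma^\varepsilon(h,\tau')$ is a function of finitely many variables, and is affine in each of them. It vanishes at $0$ and is nonnegative on a cube centered at $0$. Its average over the vertices of the cube equals its value at the center, so it vanishes at all vertices, and hence identically. Letting $T\to\infty$, we find that $\tau$ and $\tau'$ have the same payoff under every error. ∎

**Proof of Theorem 3.** (a) Fix a tie. The error is now a vector $(\varepsilon(i))_{i\in S}$; let $E$ be the corresponding diagonal matrix. Set $N:=M(I-M)^{-1}$. The entries of $N$ are nonnegative, and for $i\ne j$ we have $N(i,j)>0$ if and only if $j$ is reachable from $i$.

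By (1), the vector $y:=(I-M)w$ satisfies $y=Ex+ENy$. For small errors, (2) therefore becomes
$$G=-\rho\,\varepsilon(s)+(1+\varepsilon(s))\sum_{k\ge0}g\,(EN)^kE\,x.\tag{5}$$

Suppose that $G\le0$ near $0$. The linear part of (5) must vanish, so
$$g(s)x(s)=\rho,\qquad g(i)x(i)=0\quad\text{for } i\ne s.\tag{6}$$
The quadratic part is then
$$\rho\,\varepsilon(s)^2+\sum_{i,j}g(i)N(i,j)x(j)\,\varepsilon(i)\varepsilon(j),$$
and it must be negative semidefinite. The coefficient of $\varepsilon(s)^2$ is $\rho(1+N(s,s))$, so $\rho\le0$. By (6) all other diagonal coefficients vanish, and therefore so do all mixed coefficients:
$$g(i)N(i,j)x(j)+g(j)N(j,i)x(i)=0\qquad\text{for } i\neq j.$$
One of $i$ and $j$ differs from $s$, so by (6) the product of the two summands is $0$. Hence both summands vanish. Together with (6), this is the stated condition.

Conversely, suppose that the condition holds. A term $g(i_0)\varepsilon(i_0)N(i_0,i_1)\cdots\varepsilon(i_k)x(i_k)$ of the series in (5) can be nonzero only if $i_k$ is reachable from $i_0$, and hence only if $i_0=i_k=s$. The series thus equals $\rho\varepsilon(s)+\rho\varepsilon(s)^2U(\varepsilon)$, where
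$$U(\varepsilon):=\sum_{k\ge0}\big(N(EN)^k\big)(s,s).$$
The function $U$ is continuous near $0$ and $U(0)\ge0$. It follows that for small errors
$$G=\rho\,\varepsilon(s)^2\big(1+(1+\varepsilon(s))U(\varepsilon)\big)\le0 .$$

(b) If the condition in (b) holds and the error does not depend on past actions, then (2) reduces to $G=b^\varepsilon(h)\sum_j\mu(j)w(h,a,j)=0$. This proves sufficiency. For necessity we may assume that $p$ is finite.

We first observe that under the condition in (a), $\rho\ne0$ implies $\mu(s)\ne0$. Indeed, if $\rho\neq0$ then $g(s)$ and $x(s)$ are nonzero, so $g(i)=0$ for every $i\ne s$ with $P(i,s)>0$. The identity $b(s)\mu=g-gM$ then gives $b(s)\mu(s)=g(s)(1-M(s,s))\ne0$.

Suppose that $\sigma$ is $(\mathrm{id},p)$-robust with $p\ge2$. Consider the problem with state space $S\times(\mathbb Z/p\mathbb Z)$, whose first coordinate behaves as in $\mathcal P$ and whose second coordinate increases by $1$ at every stage. The gains under its stationary errors are the gains in $\mathcal P$ under errors of period $p$, so the condition in (a) holds in this problem. None of its states can be followed by itself, so by the observation $\rho=0$ at every tie.

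The strategy $\sigma$ is also $(\mathrm{id},1)$-robust in $\mathcal P$. Since $\rho=0$, part (a) says that all states in the support of $g$ are fair. Because $b(s)\mu=g-gM$, each state in the support of $\mu$ is reachable from the support of $g$, and so it is fair as well. ∎

**Proof of Theorem 4.** Fix a tie. Now $E_t=\varepsilon_tI$. Set $Y_t:=\prod_{l<t}(1+\varepsilon_l)$. By (3),
$$G=\sum_{t\ge0}(Y_{t+1}-Y_t)\,e\bar M^t\bar x=\sum_{t\ge0}c_tY_t,$$
where the numbers $c_t$ are defined by
$$C(z):=\sum_{t\ge0}c_tz^t=(z-1)\,e\,(I-z\bar M)^{-1}\bar x .$$
The function $C$ is a polynomial of degree at most $n+1$ divided by $\det(I-z\bar M)$, and this determinant has no zeros in the disc $|z|<1/\beta$. Thus either $C\equiv0$, in which case $G\equiv0$, or $C$ has at most $n+1$ zeros in this disc, counted with multiplicity.

Assume that $C\not\equiv0$. We claim that $G\le0$ for all small errors of period $p$ if and only if the following holds:

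> $(\star)$ The zero of $C$ at $1$ has even order $k$, we have $C^{(k)}(1)<0$, and every $p$-th root of unity is a zero of $C$ of order at least $k$.

For an error of period $p$, write $Y_t=z^t\theta_t$ with $z:=Y_p^{1/p}$. Then $\theta$ has period $p$, $\theta_0=1$, and $(z,\theta_1,\dots,\theta_{p-1})$ are local coordinates on the set of these errors. With $C_j(z):=\sum_{t\equiv j\ (\mathrm{mod}\ p)}c_tz^t$ we have
$$G=\sum_{j=0}^{p-1}\theta_jC_j(z).$$
This expression is homogeneous in $\theta$, so the constraint $\theta_0=1$ may be dropped when we study its sign. Maximizing over $|\theta_j-1|\le\delta$, we see that $G\le0$ for all small errors if and only if there is $\delta>0$ such that
$$C(z)\le-\delta\sum_j|C_j(z)|\qquad\text{for all real $z$ near }1.$$
For $\omega^p=1$ we have $C(\omega z)=\sum_j\omega^jC_j(z)$. The discrete Fourier transform is invertible, so after changing $\delta$ the sum on the right can be replaced by $\max_{\omega^p=1}|C(\omega z)|$. Comparing the leading Taylor terms at $z=1$ gives $(\star)$.

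The set $D$ is closed under taking divisors, because an error whose period divides $p$ also has period $p$. If $\sigma$ is not $(\kappa,\infty)$-robust, then some tie has $C\not\equiv0$. Since $C(1)=0$, the order $k$ in $(\star)$ is at least $2$. Hence for each $p\in D$ the $\varphi(p)$ primitive $p$-th roots of unity are multiple zeros of this function $C$, and $2\sum_{p\in D}\varphi(p)\le n+1$.

For the converse, let $\Phi_p$ be the $p$-th cyclotomic polynomial, set $m:=2\sum_{p\in D}\varphi(p)$, and define $c_0,\dots,c_m$ by
$$\sum_{t=0}^mc_tz^t=-\prod_{p\in D}\Phi_p(z)^2 .\tag{7}$$
Let $b$ be the prescribed discount factor and set $r_t:=\sum_{l\le t}c_lb^{-l}$. The states are $0,1,\dots,m$ and an absorbing state with payoff $0$. At state $0$, the action $\sigma(0)$ pays $0$ and leads to that absorbing state, while a second action $a$ pays $r_0$ and leads to state $1$. A state $t\ge1$ pays $r_t$ and leads to state $\min\{t+1,m\}$. The gain from $a$ is
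$$r_0+\sum_{t=1}^mb^tY_t\,(r_t-r_{t-1})=\sum_{t=0}^mc_tY_t .$$
Since $1\in D$, the gain vanishes when there is no error. Thus $\sigma$ is optimal, $(0,a)$ is the only tie, and $C$ is the polynomial (7). Condition $(\star)$ holds exactly for $p\in D$.

Finally, $2\sum_{p\le l}\varphi(p)=6l^2/\pi^2+O(l\log l)$ by [7, Theorem 330]. The inequality above therefore gives the upper bound on $\min(\mathbb N\setminus D)$. The lower bound follows by taking $D=\{1,\dots,l\}$ and adding isolated absorbing states as needed. ∎

**Proof of Theorem 5(a).** Set $d:=n+1$ and $L:=\lceil\ln(4d)/\lambda_*\rceil$, so that $\beta^L\le1/(4d)$. Let $\Pi_\alpha$ be the diagonal projection onto the indices whose regime is $\alpha$. In (4), the coefficient of $\varepsilon_{t_1}(\alpha_1)\cdots\varepsilon_{t_k}(\alpha_k)$ is
$$e\,\bar M^{t_1}\Pi_{\alpha_1}\bar M^{t_2-t_1}\Pi_{\alpha_2}\cdots\bar M^{t_k-t_{k-1}}\Pi_{\alpha_k}\,\bar x .\tag{8}$$
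We call $k$ the *order* of this coefficient. If $\sigma$ is not $(\kappa,\infty)$-robust, then some tie has a nonzero coefficient. Fix such a tie, and let $k$ be the least order of a nonzero coefficient. We will show that $\sigma$ is not $(\kappa,p)$-robust for any $p\ge3d^2L$.

We first show that $k\le d$. Let $V_l$ be the span of the row vectors that multiply $\bar x$ in the coefficients of order at most $l$. Then $e\in V_1$, and
$$V_{l+1}=V_1+\operatorname{span}\{y\bar M^j\Pi_\alpha: y\in V_l,\ j\ge1,\ \alpha\in K\}.$$
The increasing sequence $(V_l)$ is therefore constant from the first time that two consecutive terms agree. As these are subspaces of $\mathbb R^d$, all of them are contained in $V_d$. Hence $k\le d$.

We next choose a coefficient that dominates those involving late stages. Define the *weight* of a coefficient of order $k$ to be its absolute value times $2^{t_k/L}$. As in the proof of Lemma 1, the weight is at most $2\|\bar x\|(2\beta^L)^{t_k/L}$, which tends to $0$ as $t_k\to\infty$. Thus some coefficient $\Theta\ne0$ has maximal weight. Denote its stages and regimes by $t_j^*$ and $\alpha_j^*$.

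The eigenvalues of $\bar M^L$ have modulus at most $1/(4d)$. By the Cayley–Hamilton theorem,
$$\bar M^{dL}=\sum_{l=1}^d\zeta_l\,\bar M^{(d-l)L},\qquad\text{where}\quad\sum_{l=1}^d|\zeta_l|\,2^l\le\Big(1+\frac1{2d}\Big)^d-1<1 .$$
Suppose that one of the exponents of $\bar M$ in $\Theta$ exceeds $dL$. The identity then expresses $\Theta$ as $\sum_l\zeta_l\Theta_l$, where $\Theta_l$ is a coefficient of order $k$ whose last stage is $t_k^*-lL$. The weight of $\Theta$ would be at most $\sum_l|\zeta_l|2^l$ times the maximal weight, a contradiction. Hence $t_k^*\le kdL\le d^2L$.

Now let $p\ge3d^2L$. Choose signs $\iota_1,\dots,\iota_k\in\{-1,1\}$ with $\Theta\,\iota_1\cdots\iota_k>0$. Set $\varepsilon_t(\alpha^*_j):=\delta\iota_j$ whenever $t\equiv t_j^*\pmod p$, and set all other values of the error to $0$. By (4), $G$ is a power series in $\delta$ with no terms of degree less than $k$. The coefficient of $\delta^k$ is a sum over the $k$-element sets of perturbed stages.

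Exactly one of these sets lies in $[0,p)$, and it contributes $|\Theta|$. For $l\ge1$, at most $2^{k(l+1)}\le2^{2dl}$ sets have their last element in $[lp,(l+1)p)$. By the maximality of the weight of $\Theta$, the contribution of each of them has absolute value at most
$$|\Theta|\,2^{(t_k^*-lp)/L}\le|\Theta|\,2^{-2d^2l}.$$
Since $d\ge2$, the total of these contributions is at most $|\Theta|\sum_{l\ge1}16^{-l}<|\Theta|$ in absolute value. Hence $G>0$ for all small $\delta>0$. ∎

**Proof of Theorem 5(b).** Write $b=1-\lambda=e^{-\eta/2}$; in this proof $e$ is the base of the natural logarithm. The regimes are $0$ and $1$. There are three absorbing states, with payoffs $-1$, $0$, and $1$, and all other payoffs are $0$. A *test* is a single stage that is governed by a fair coin $\xi\in\{-1,1\}$: the state at that stage has regime $1$ if $\xi=1$ and regime $0$ otherwise. All states outside tests have regime $0$.

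The only choice is at a state $s$. The action $\sigma(s)$ leads to the absorbing payoff $0$. The other action, when played at stage $0$, leads to a test with coin $\xi$ at a random stage $T\ge1$, then to a test with coin $\xi'$ at stage $T+J$, where $J\ge1$, and immediately afterwards to the absorbing payoff $\chi\xi\xi'$. Here $\chi$ is a random sign, the variables $T$, $(\chi,J)$, $\xi$, and $\xi'$ are independent, and for normalizing constants $Z,Z'>0$,
$$\mathbf P(T=t)=Z\,t\,b^t,\qquad \mathbf P(\chi=1,J=j)=2Z'j\,b^{3j},\qquad \mathbf P(\chi=-1,J=j)=Z'j\,b^{j}.$$

The variable $T-1$ is a sum of two independent geometric variables with values in $\{0,1,\dots\}$, and so is $J-1$ given $\chi$. Each delay is therefore produced by two waiting states, either of which may be skipped. We need $s$, three absorbing states, two states for the first delay, two for the first test, eight for the second delay (which record $\chi$ and $\xi$), and four for the second test (which record $\chi\xi$ and $\xi'$). This makes $20$ states.

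Set $u_t:=(\varepsilon_t(1)-\varepsilon_t(0))/(1+\varepsilon_t(0))$. Averaging over the two coins gives
$$G=\frac14\,\mathbf E\Big[\chi\,b^{T+J+1}\,u_T\,u_{T+J}\prod_{t\le T+J}(1+\varepsilon_t(0))\Big].\tag{9}$$
In particular $G=0$ when there is no error, so $\sigma$ is optimal. When $\varepsilon_t(0)=0$ for all $t$, the gain is a positive multiple of
$$F(u):=\sum_{t\ge1}te^{-\eta t}\,u_t\sum_{j\ge1}\nu_j\,u_{t+j},\qquad\text{where } \nu_j:=2je^{-2\eta j}-je^{-\eta j}.$$
Choose $j$ with $\nu_j\ne0$, and let $u_1=\delta$, $u_{1+j}=\delta\operatorname{sign}\nu_j$, and $u_t=0$ otherwise. Then $F(u)>0$, so $\sigma$ is not $(\kappa,\infty)$-robust.

We will show that $F$ is negative definite on the sequences of period $p$, provided that $\eta p$ is below a small absolute constant. This suffices. Indeed, for errors of period $p$, the expression (9) is a quadratic form in $u\in\mathbb R^p$ whose coefficients depend continuously on $(\varepsilon_t(0))_{t<p}$, so it remains negative definite for small errors. Moreover, if $p\le c/\lambda$ with $c\le\frac12$, then $\lambda\le\frac12$, so that $\eta\le4\lambda$ and $\eta p\le4c$. All constants in the notation $O(\cdot)$ below are absolute.

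Regard sequences of period $p$ as functions on $\mathbb Z/p\mathbb Z$, with the standard inner product $\langle\cdot,\cdot\rangle$. Set $(\nabla y)_t:=y_{t+1}-y_t$, and define a second inner product by
$$[y,y']:=\langle\nabla y,\nabla y'\rangle+2\eta^2\langle y,y'\rangle .$$
The operator $(Qu)_t:=\sum_{j\ge1}\nu_ju_{t+j}$ has the eigenvectors $(\omega^t)_t$, where $\omega^p=1$. The corresponding eigenvalues are
$$\widehat Q(\omega)=2f(e^{-2\eta}\omega)-f(e^{-\eta}\omega),\qquad\text{where } f(z):=\frac z{(1-z)^2}.$$
For $\omega\ne1$ we have $|1-\omega|\ge4/p$ and $f(\omega)=-|1-\omega|^{-2}$, so that $\widehat Q(\omega)=-(1+O(\eta p))\,|1-\omega|^{-2}$. For $\omega=1$ we have $\widehat Q(1)=-(1+O(\eta))/(2\eta^2)$. In both cases
$$\widehat Q(\omega)^{-1}=-\big(|1-\omega|^2+2\eta^2\big)\big(1+O(\eta p)\big).$$
Hence $Q$ is invertible, and
$$Q^{-1}=-(\nabla^*\nabla+2\eta^2I)(I+\Gamma),\tag{10}$$
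where $\Gamma$ has the same eigenvectors as $Q$ and eigenvalues $O(\eta p)$. These eigenvectors are orthogonal for $[\cdot,\cdot]$, so $\Gamma$ has norm $O(\eta p)$ with respect to $[\cdot,\cdot]$.

Next, let $\psi(z):=ze^{-z}$, and for real $t\in[0,p]$ set
$$W(t):=\eta p\sum_{l\ge0}\psi\big(\eta(t+lp)\big).$$
Since $\psi(0)=0$, we have $W(0)=W(p)$, so $W$ defines a function on $\mathbb Z/p\mathbb Z$. The quantities $W(t)$ and $W'(t)/\eta$ are Riemann sums, with mesh $\eta p$, for $\int_0^\infty\psi=1$ and $\int_0^\infty\psi'=0$. Both $\psi$ and $\psi'$ have bounded variation, and therefore
$$\|W-1\|=O(\eta p),\qquad \|\nabla W\|=O(\eta^2p).$$
By the product rule
$$\nabla\big((W-1)y\big)_t=(W(t+1)-1)(\nabla y)_t+(\nabla W)_t\,y_t,$$
multiplication by $W-1$ also has norm $O(\eta p)$ with respect to $[\cdot,\cdot]$.

Finally, let $u\ne0$ have period $p$, and set $y:=Qu\ne0$. Grouping the terms of $F$ by the residue of $t$ and using (10), we obtain
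$$\eta^2p\,F(u)=\langle Wy,\,Q^{-1}y\rangle=-[Wy,(I+\Gamma)y]=-(1+O(\eta p))\,[y,y]<0,$$
as desired. ∎

For rational data, the conditions of Theorems 2 and 3 can be checked in polynomial time. The same is true of $(\kappa,\infty)$-robustness, for every $\kappa$. Indeed, the proof of Theorem 5(a) shows that it holds if and only if, at every tie, $y\bar x=0$ for all $y\in V_d$. By the Cayley–Hamilton theorem, only exponents up to $d$ are needed to generate each space $V_l$ from the previous one, so a basis of $V_d$ can be found by Gaussian elimination. This use of an increasing chain of subspaces is borrowed from the equivalence test for probabilistic automata [13].

In contrast, deciding $(\kappa,1)$-robustness is coNP-hard. Let $(B_{ij})_{i,j=1}^m$ be a nonzero symmetric integer matrix, and use the regimes $0,1,\dots,m$ and a constant discount rate. Modify the construction of Theorem 5(b) so that the deviating action selects a pair $(i,j)$ with probability proportional to $|B_{ij}|$. It then runs four consecutive tests, two that use regime $i$ in place of regime $1$ and two that use regime $j$. The absorbing payoff is $-\operatorname{sign}B_{ij}$ times the product of the four coins. Under a stationary error, the gain is a negative multiple of
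$$\sum_{i,j}B_{ij}\,(\varepsilon(i)-\varepsilon(0))^2\,(\varepsilon(j)-\varepsilon(0))^2 .$$
Thus $\sigma$ is $(\kappa,1)$-robust if and only if $y^\top By\ge0$ for all $y\ge0$, and deciding this property is coNP-complete [8]. An analogous contrast between time-varying and constant uncertainty is known in robust control [2, 10].

Theorem 5 determines the order of the required period as a function of the discount rate, but not as a function of the number of states. For a fixed discount rate and an arbitrary regime map, Theorems 4 and 5 place it between a constant multiple of $\sqrt n$ and a constant multiple of $n^2\log n$. We do not know the exact order.
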